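\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{Arbitrary closed sets and undecidability for alternating metric projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} For two linear subspaces of a finite dimensional, smooth and strictly convex Banach space, let $A$ be the set of initial points from which alternating metric projections converge to the nearest point of the intersection. Bargetz and Luggin observed that $A$ is closed. We show that in general nothing more can be said about its affine sections. Given $d$ and $1<p<\infty$, $p\neq2$, we construct a single pair of subspaces of a finite dimensional subspace of $L_p$ such that every closed subset of $\R^d$ is affinely equivalent to a section of $A$. For even integers $p\geq 4$ the space can be taken to be $\ell_p^n$. For every rational $p>1$, $p\neq2$, we find a pair in some $\ell_p^n$ such that every compact subset of $\R^d$ is homeomorphic to a section of $A$, and a pair spanned by integer vectors for which no algorithm decides whether an integer vector belongs to~$A$.\\[2mm]
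\noindent\textbf{Keywords.} Metric projection, alternating projection method, $\ell_p^n$, universal closed set, undecidability\\[2mm]
\noindent\textbf{Mathematics Subject Classifications (2020).} 41A65, 47J26, 46B20, 03D35
\end{abstract}

\section{Introduction}

Let $X$ be a real, finite dimensional, smooth and strictly convex Banach space. For a linear subspace $M\subset X$ we write $P_Mx$ for the point of $M$ nearest to $x$. Two subspaces $M$ and $N$ give rise to the limits
\[
R_{M,N}x=\lim_{k\to\infty}(P_MP_N)^kx\qquad\text{and}\qquad R_{N,M}x=\lim_{k\to\infty}(P_NP_M)^kx,
\]
which exist and lie in $M\cap N$ by a theorem of W.~Stiles~\cite{Stiles}. Our subject is the set
\[
A=\{x\in X\colon R_{M,N}x=R_{N,M}x=P_{M\cap N}x\}
\]
on which the alternating projection method solves the best approximation problem for $M\cap N$.

In a Hilbert space we always have $A=X$, by J.~von Neumann's theorem~\cite{vN}. According to~\cite{Stiles}, no other space of dimension at least three has this property. In~\cite{BL}, C.~Bargetz and F.~Luggin began to study $A$ for a fixed pair $(M,N)$. They showed that $A$ is closed, and that $A=X$ as soon as a point of $M\cap N$ is an interior point of $A$. By gluing two norms on $\R^3$ they obtained an example in which $A$ and its complement both have interior points. We are not aware of later results on the structure of this set.

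For $X=\ell_p^n$ with rational $p$, the mappings $P_M$, $P_N$ and $P_{M\cap N}$ are semialgebraic and the iteration converges at a geometric rate. It is therefore natural to ask the following.
\begin{enumerate}[(i)]
\item Does $A$ have any regularity beyond being closed, at least for the classical norms?
\item Is there a finite test which tells whether a given initial point belongs to $A$?
\end{enumerate}
We give negative answers in the following sense. By a \emph{section} of $A$ we mean its intersection with an affine subspace. Throughout, $1<p<\infty$ and $p\neq2$.

In Section~2 we show that two subspaces of a finite dimensional subspace of $L_p$ can simulate the iteration of any composition of linear maps and metric projections between such spaces. In Section~3 we show that these compositions perform certain rational operations exactly, and we use this to express membership in $A$ through the orbits of a mapping of a torus.

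In Section~4 we construct, for each $d$, one pair $(M,N)$ in a finite dimensional subspace of $L_p$ for which every closed subset of $\R^d$ is affinely equivalent to a section of $A$. For even integers $p$ this can be done in $\ell_p^n$, although the norm is then a root of a polynomial. For all rational $p$ we obtain, in $\ell_p^n$, every compact subset of $\R^d$ up to homeomorphism.

In Section~5 we prove that for every rational $p$ there is a pair of subspaces of some $\ell_p^n$, spanned by integer vectors, for which $A\cap\mathbb{Z}^n$ is undecidable.

Undecidability is known for several classes of dynamical systems. These include saturated linear systems~\cite{BBKT}, analytic maps and flows~\cite{KM,GCB}, and analytic diffeomorphisms of a sphere~\cite{CMP}. A non-computable basin of attraction of an analytic system is given in~\cite{GZ}. We borrow from this literature the use of Collatz-type iterations~\cite{KM}, the correction of errors during a simulation~\cite{GCB}, and the storage of infinitely many instructions in the digits of a real number~\cite{SS}. Two difficulties are particular to our problem. The norm is prescribed, so that only two linear subspaces can be chosen. Moreover, membership in $A$ is an exact equality, so that an approximate simulation alone is not enough.

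\section{Simulation of iterations by alternating projections}

We treat two cases simultaneously.
\begin{itemize}
\item[(L)] Here $\K=\R$, and a \emph{space} is a finite dimensional Banach space isometric to a subspace of $L_p[0,1]$.
\item[(Q)] Here $\K=\Q$ and $p-1=a/b$ with coprime positive integers $a\neq b$. A \emph{space} is one of the spaces $\ell_p^n$, and all linear subspaces and linear maps are required to be defined over $\Q$. The maps are still applied to arbitrary real vectors.
\end{itemize}
A statement refers to both cases unless one of them is named. Direct sums, including $\R^k$, carry the $\ell_p$-norm. The metric projection onto a direct sum of subspaces therefore acts on each summand separately.

Put $\phi(t)=\sign(t)|t|^{p-1}$. For an element $h$ of a space $H$, define $Jh\in H^*$ by $\langle Jh,x\rangle=\int\phi(h)x$. The duality mapping $J\colon H\to H^*$ is onto. For a subspace $Y$ and $y\in Y$ we have $P_Yx=y$ if and only if $J(x-y)$ vanishes on $Y$. We write $Q_Y=\Id-P_Y$ and recall that
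\[
P_Y(tx+y)=tP_Yx+y\quad(t\in\R,\ y\in Y),\qquad P_YQ_Y=0,\qquad \|P_Yx\|\leq2\|x\|.
\]

\begin{lemma}\label{lem:rankone}
Let $H$ be a space, $u\in H$ and $f\in H^*$. There are $h_1,\dots,h_k\in H$ such that $\sum h_i=u$, $\sum Jh_i=f$, and $\sum\|h_i\|^p$ is a positive integer. In case (Q), if $u$ and $f$ are rational, then all $h_i$ and $Jh_i$ can be chosen rational.
\end{lemma}

\begin{proof}
Since $J$ is odd, the pairs $(\sum h_i,\sum Jh_i)$ form an additive subgroup of $H\times H^*$. It contains
\[
(2h,J(2h))-2(h,Jh)=(0,(2^{p-1}-2)Jh)
\]
for every $h$. So it contains $\{0\}\times H^*$ and is therefore the whole product. Appending two vectors $h,-h$ leaves the first two sums unchanged and lets us make the third one a positive integer.

For the rational statement we use only the vectors $h=\pm t^be_j$ with $t>0$ rational. They satisfy $Jh=\pm t^ae_j$ and $\|h\|^p=t^{a+b}$. The group generated by the pairs $(t^b,t^a)$ contains $(0,(2^a-2^b)t^a)$ and $((2^b-2^a)t^b,0)$. For every $m$, each positive rational is a sum of $m$-th powers of positive rationals. Hence this group is $\Q^2$, and the third sum can be adjusted by finitely many pairs $h,-h$.
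\end{proof}

\begin{proposition}\label{prop:basic}
Let $Y$ be a subspace of a space $H$ and let $\Lambda\colon H\to H$ be linear. There are an integer $n>\|\Lambda\|+2$ and subspaces $M,N$ of $X=H^n$ such that, with $T=(\Lambda-P_Y)/n$, every $\alpha\in H$ satisfies
\[
(\alpha,\dots,\alpha)\in A\quad\Longleftrightarrow\quad\sum_{k=0}^\infty P_YT^k(\alpha-T\alpha)=P_Y\alpha .
\]
\end{proposition}

\begin{proof}
We define $X$ as a direct sum of blocks, and $N$ as the direct sum of one subspace from each block. The first block is $H$ with the subspace $Y$.

Next, write $\Lambda-\Id$ as a finite sum of maps $\alpha\mapsto f(\alpha)u$. For each of them take $h=(h_1,\dots,h_k)$ from Lemma~\ref{lem:rankone} and put $r=\|h\|^p\in\mathbb N$. We add $r$ copies of the block $H^k$ with the hyperplane $\ker Jh$. In such a block
\[
Q_{\ker Jh}(\alpha,\dots,\alpha)=\frac{f(\alpha)}{r}\,h,
\]
and the entries of this vector add up to $f(\alpha)u/r$. Finally we add blocks $H$ with the subspace $H$ until the total number $n$ of entries exceeds $\|\Lambda\|+2$. Then $\|T\beta\|\leq q\|\beta\|$ for some $q<1$, so all series below converge absolutely.

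Let $W\alpha=(\alpha,\dots,\alpha)\in X$, let $\Sigma\colon X\to H$ be the sum of the entries, and put $M=\ker\Sigma$. As $JW\alpha=(J\alpha)\circ\Sigma$ vanishes on $M$, we have $P_MW=0$, and $Q_M=W\Sigma/n$ is linear. By construction $\Sigma Q_NW=\Lambda-P_Y$. Thus
\[
Q_MQ_NW=WT\qquad\text{and}\qquad P_NW\alpha=(P_Y\alpha,B\alpha)
\]
with a linear map $B\colon H\to H^{n-1}$.

Let $x=W\alpha$. From $P_Mx=0$ we get $R_{N,M}x=P_{M\cap N}x=0$. So $x\in A$ means that $R_{M,N}x=0$. Put $y_k=P_N(P_MP_N)^kx\in N$ and $\beta_k=T^k(\alpha-T\alpha)$. Then $Q_My_0=Q_M(x-Q_Nx)=W\beta_0$. If $Q_My_k=W\beta_k$, then
\[
y_{k+1}=P_N(y_k-W\beta_k)=y_k-P_NW\beta_k,\qquad Q_My_{k+1}=Q_MQ_NW\beta_k=W\beta_{k+1}.
\]
By induction we arrive at $R_{M,N}x=P_NW\alpha-\sum_kP_NW\beta_k=(\delta,B\gamma)$, where
\[
\delta=P_Y\alpha-\sum_kP_Y\beta_k,\qquad\gamma=\alpha-\sum_k\beta_k=T\alpha-\sum_kT\beta_k=\frac{\Lambda\gamma-\delta}{n}.
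\]
Since $n>\|\Lambda\|$, the condition $\delta=0$ forces $\gamma=0$. Hence $R_{M,N}x=0$ if and only if $\delta=0$.
\end{proof}

The next step replaces the difference of a linear map and a metric projection by their composition.

\begin{lemma}\label{lem:composition}
Let $Y$ be a subspace of a space $H$ and let $\Gamma\colon H\to H$ be linear. There are a space $X$, subspaces $M,N\subset X$, an injective linear map $\iota\colon Y\to X$ and a rational $\lambda\in(0,1/27]$ with the following properties. All orbits of $G=\lambda\Gamma P_Y$ tend to zero at a geometric rate, and
\[
\iota w\in A\quad\Longleftrightarrow\quad\sum_{k=0}^\infty P_YG^k(w-Gw)=w .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:basic} to the space $H^4$, the subspace $Y'=\{0\}^3\times Y$ and
\[
\Lambda(x_1,x_2,x_3,x_4)=(\Gamma(x_2+x_3-x_4),\,x_1,\,x_2,\,x_1+x_2).
\]
For every $v\in H$, the mapping $nT=\Lambda-P_{Y'}$ acts by
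\[
(v,0,0,0)\mapsto(0,v,0,v)\mapsto(0,0,v,Q_Yv)\mapsto(\Gamma P_Yv,0,0,0).
\]
With $\lambda=n^{-3}$ we get $T^3(v,0,0,0)=(Gv,0,0,0)$, which gives the geometric decay. We also get
\[
\sum_kP_{Y'}T^k(v,0,0,0)=\frac1n\Big(0,0,0,\sum_kP_YG^kv\Big).
\]
For $w\in Y$ let $\alpha=(\Id+T+T^2)(w,0,0,0)=(w,w/n,w/n^2,w/n)$ and $\iota w=(\alpha,\dots,\alpha)$. The restriction of $T$ to $H^3\times Y$ is linear, so $\alpha-T\alpha=(w-Gw,0,0,0)$. Since $P_{Y'}\alpha=(0,0,0,w/n)$, the claim follows.
\end{proof}

We call a mapping between spaces \emph{admissible} if it is a finite composition of linear maps between spaces and metric projections onto subspaces. Direct sums of admissible maps are admissible. Hence so are $x\mapsto(\Phi x,\Psi x)$ and $\K$-linear combinations of admissible maps $\Phi$ and $\Psi$. Every admissible map satisfies $\Phi(tx)=t\Phi x$ for all real $t$. Consequently the direct sum $\widehat\Phi$ of $q$ copies of $\Phi$ satisfies
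\begin{equation}\label{eq:tensor}
\widehat\Phi(w\otimes v)=(\Phi w)\otimes v\qquad\text{for all }v\in\R^q,
\end{equation}
where $w\otimes v=(v_1w,\dots,v_qw)$.

\begin{theorem}\label{thm:simulation}
Let $F\colon\R^k\to\R^k$ and $g\colon\R^k\to\R^l$ be admissible. There are a space $X$, subspaces $M,N\subset X$, an injective linear map $\iota\colon\R^k\to X$ and a rational $\theta\in(0,1/20]$ such that for every $w\in\R^k$ the following series converges and
\[
\iota w\in A\quad\Longleftrightarrow\quad\sum_{j=0}^\infty\theta^{2j}g(F^jw)=0 .
\]
\end{theorem}

\begin{proof}
After inserting identity maps, we can write
\[
(F,g)=\Gamma_{s-2}P_{Y_{s-2}}\cdots\Gamma_1P_{Y_1}
\]
with an even $s\geq4$, subspaces $Y_i$ of spaces $H_i$, and linear maps $\Gamma_i\colon H_i\to H_{i+1}$. Here $H_1=Y_1=\R^k$ and $H_{s-1}=\R^k\oplus\R^l$. Let $Y_{s-1}=H_{s-1}$ and let $Y_s=H_s$ be a second copy of this space. We also put $H_0=(\R^3)^l$, $Y_0=L^l$, where $L=\R(1,1,1)$, and
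\[
e=(1,-1,0),\qquad e'=(0,-1,1).
\]
Let $H=H_0\oplus\dots\oplus H_s$ and $Y=Y_0\oplus\dots\oplus Y_s$. Define the linear map $\Gamma\colon H\to H$ to be $0$ on $H_0$ and $\Gamma_i$ on $H_i$ for $1\leq i\leq s-2$. On the last two summands define it by
\[
H_{s-1}\ni(v,z)\mapsto(e\otimes z,(v,z))\in H_0\oplus H_s,\qquad H_s\ni(v,z)\mapsto(e'\otimes z,v)\in H_0\oplus H_1 .
\]
We apply Lemma~\ref{lem:composition} and restrict $\iota$ to $H_1$.

For $w\in H_1$ write $G^mw=(d_m,x_m)$ with $d_m\in H_0$ and $x_m\in H_1\oplus\dots\oplus H_s$. The vector $x_m$ lies in the single summand $H_i$ with $i\equiv m+1\pmod s$. Thus $x_m$ and $x_{m+1}$ lie in different summands, and $P_Y(x_m-x_{m+1})=P_Yx_m-P_Yx_{m+1}$. As $G$ ignores the component in $H_0$, induction gives
\[
G^m(w-Gw)=(d_m-d_{m+1},\,x_m-x_{m+1}).
\]
The series $\sum_mP_Y(x_m-x_{m+1})$ telescopes to $w$. Hence $\iota w\in A$ if and only if $\sum_mP_{Y_0}(d_m-d_{m+1})=0$.

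With $g_j=g(F^jw)$ we have
\[
d_{sj+s-1}=\lambda^{sj+s-1}e\otimes g_j,\qquad d_{sj+s}=\lambda^{sj+s}e'\otimes g_j\qquad(j\geq0),
\]
and all other $d_m$ vanish. Since $P_Le=P_Le'=0$, it follows that
\[
\sum_mP_{Y_0}(d_m-d_{m+1})=\lambda^{s-1}P_L(e-\lambda e')\otimes\sum_j\lambda^{sj}g_j .
\]
These series converge because $d_m\to0$ geometrically. Finally, $e-\lambda e'=(1,\lambda-1,-\lambda)$ and $(1-\lambda)^{p-1}+\lambda^{p-1}\neq1$, so $P_L(e-\lambda e')\neq0$. The theorem holds with $\theta=\lambda^{s/2}$.
\end{proof}

\begin{remark}
On the range of $\iota$ both $R_{N,M}$ and $P_{M\cap N}$ vanish. Our theorems therefore remain true if $A$ is replaced by $\{x\colon R_{M,N}x=P_{M\cap N}x\}$.
\end{remark}

\section{Exact arithmetic with metric projections}

Let $\T\subset\mathbb C$ be the unit circle. We denote by $\cT_k(\T^m)$ the real trigonometric polynomials of degree at most $k$ in each of $m$ variables. For $z\in\T$ and $\xi\in\T^m$ put
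\[
\mu_k(z)=(1,\re z,\im z,\dots,\re z^k,\im z^k),\qquad\mu_k(\xi)=\mu_k(\xi_1)\otimes\dots\otimes\mu_k(\xi_m).
\]
We set $D=2$ in case (L) and $D=ab$ in case (Q), and abbreviate $\mu=\mu_D$.

The following lemma says that a metric projection can produce a new frequency. In case (Q) the proof is a convexity argument of the kind used for Hilbert's identities, see~\cite{Reznick}.

\begin{lemma}\label{lem:frequency}
There is an admissible map which sends $\mu_D(z)$ to $\mu_{D+1}(z)$ for all $z\in\T$.
\end{lemma}

\begin{proof}
It suffices to find an admissible map sending $\mu_{D-1}(z)$ to $z^D\in\mathbb C=\R^2$. Indeed, $(\re z)\mu_{D-1}(z)$ and $(\im z)\mu_{D-1}(z)$ depend linearly on $\mu_D(z)$. By homogeneity such a map turns them into $(\re z)z^D$ and $(\im z)z^D$, from which $z^{D+1}$ is obtained linearly.

\emph{Case (L).} Consider
\[
I(\varepsilon,\delta)=\int_0^{2\pi}\phi(1+\varepsilon\cos t+\delta\cos2t)\cos2t\,\mathrm dt .
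\]
We have $I(\varepsilon,0)=\frac\pi4(p-1)(p-2)\varepsilon^2+O(\varepsilon^3)$, so we may fix $\varepsilon$ with $I(\varepsilon,0)\neq0$. As $I(\varepsilon,\delta)\to\pm\infty$ for $\delta\to\pm\infty$, there is $\delta\neq0$ with $I(\varepsilon,\delta)=0$. The corresponding integral against $\sin2t$ vanishes by symmetry. Let $Y$ be the span of $\cos2t$ and $\sin2t$ in $\cT_2(\T)\subset L_p(\T)$. By translation invariance,
\[
P_Y\big(1+\varepsilon\cos(\cdot-s)\big)=-\delta\cos2(\cdot-s)\qquad\text{for all }s\in\R .
\]
The argument of $P_Y$ is linear in $\mu_1(e^{\ii s})$, and $e^{2\ii s}$ is linear in the value.

\emph{Case (Q).} Let $U$ be the open set of strictly positive elements of $\cT_a(\T)$, and $U_\Q$ the subset of those with rational coefficients. Let $\tau(h)\in\mathbb C$ be the coefficient of $z^a$ in $h$, put $\Theta(h)=\tau(h)^bh^a$, and let $V$ be the real span of $\Theta(U)$. We claim that the convex cone generated by $\Theta(U_\Q)$ is $V$.

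Otherwise, by separation and density, there is a real linear functional $\psi$ on the complex trigonometric polynomials such that $\psi\circ\Theta$ is nonnegative on $U$ and not identically zero. The average of $\psi(\Theta(h(\zeta\,\cdot)))$ over $\zeta\in\T$ has the same two properties. It equals
\[
\re\big(\beta\,\tau(h)^b\kappa(h)\big),
\]
where $\kappa(h)$ is the coefficient of $z^{-D}$ in $h^a$ and $\beta$ is a complex constant, necessarily nonzero. If $a<b$, then $h^a$ has degree at most $a^2<D$. So $\kappa=0$, which is a contradiction. If $a>b$, take $h=2+\re z^b+2\re(\tau z^a)$ with a small $\tau\in\mathbb C$. The expression becomes $\re\big(\beta\tau^b(2^{-a}+O(|\tau|))\big)$, which is negative for suitable $\tau$. This proves the claim.

Choose $h_1,h_2\in U_\Q$ such that $\tau(h_1)^b$ and $\tau(h_2)^b$ are linearly independent over $\R$. By the claim and Carath\'eodory's theorem, $-\Theta(h_1)-\Theta(h_2)$ is a nonnegative combination of linearly independent elements of $\Theta(U_\Q)$. By independence, the coefficients are rational. Clearing denominators and repeating terms, we extend $h_1,h_2$ to a list $h_1,\dots,h_n\in U_\Q$ with
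\[
\sum_{i=1}^n\tau(h_i)^bh_i(z)^a=0\qquad\text{for all }z\in\T .
\]
Put $v=(\tau(h_i)^b)_{i=1}^n$ and let $Y\subset\ell_p^n$ be spanned by the independent rational vectors $\re v$ and $\im v$. Since $\phi(h_i(z)^b)=h_i(z)^a$, the vector $u(z)=(h_i(z)^b)_{i=1}^n$ satisfies $P_Yu(z)=0$. On the other hand, $u(z)=B\mu_{D-1}(z)+2\re(z^Dv)$ with a rational matrix $B$. Hence $P_YB\mu_{D-1}(z)=-2\re(z^Dv)$, and a rational linear map recovers $z^D$ from this vector.
\end{proof}

Let $\Omega$ be a set and let $\nu\colon\Omega\to\R^k$ have first coordinate $1$. We denote by $\cF(\nu)$ the set of functions $f\colon\Omega\to\R$ for which there is an admissible $\Phi_f$ with
\[
\Phi_f(\nu(\omega))=f(\omega)\nu(\omega)\qquad\text{for all }\omega\in\Omega .
\]
Reading off first coordinates, we see that for $f_1,\dots,f_l\in\cF(\nu)$ some admissible map sends $\nu(\omega)$ to $(f_1(\omega),\dots,f_l(\omega))$. For $\nu=\mu$ on $\T^m$ we write $\cF_m$. By~\eqref{eq:tensor}, an element of $\cF_m$ belongs to $\cF_{m'}$ when it is regarded as a function of any $m$ out of $m'$ variables.

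\begin{lemma}\label{lem:algebra}
The set $\cF(\nu)$ is a unital $\K$-algebra. Moreover, the following assertions hold.
\begin{enumerate}[(i)]
\item If $f,g\in\cF(\nu)$ and $0\leq j\leq2D+2$, then $f^jg^{2D+2-j}/(f^2+g^2)$, defined as $0$ where $f=g=0$, belongs to $\cF(\nu)$. In particular $1/(1+f^2)\in\cF(\nu)$.
\item The algebra $\cF_m$ contains all real trigonometric polynomials with coefficients in $\K$.
\item In case (L), for $\nu(y)=(1,y)$ on $\R^d$, the functions $1/(1+|y|^2)$ and $y_i/(1+|y|^2)$ belong to $\cF(\nu)$. Here $|\cdot|$ is the Euclidean norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Closedness under linear combinations is clear, and by homogeneity we may take $\Phi_{fg}=\Phi_f\Phi_g$.

For (i) put $\rho=f^2+g^2$ and $\zeta=(f+\ii g)^2/\rho$, with $\zeta=1$ where $\rho=0$. The entries of $\rho^D\mu_D(\zeta)$ are polynomials in $f,g$ with integer coefficients. So for each coordinate $\nu_i$ of $\nu$, the vector $\nu_i\rho^D\mu_D(\zeta)$ is an admissible function of $\nu$. By Lemma~\ref{lem:frequency} and homogeneity, so is $\nu_i\rho^D\mu_{D+1}(\zeta)$. It remains to note that $f^jg^{2D+2-j}=\rho^{D+1}t(\zeta)$ for some $t\in\cT_{D+1}(\T)$ with rational coefficients.

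For (ii), the vectors $(\re z)\mu_D(z)$ and $(\im z)\mu_D(z)$ are linear in $\mu_{D+1}(z)$. Thus $\re z,\im z\in\cF_1$ by Lemma~\ref{lem:frequency}.

For (iii) let $\gamma$ be a standard Gaussian vector in $\R^{d+1}$. Let $H$ be the space of polynomials in $\gamma$ of degree at most three, with the $L_p$-norm. Let $Y$ consist of those which are $L_2$-orthogonal to all polynomials of degree at most two. For a Euclidean unit vector $w$ put $t=\langle w,\gamma\rangle$, so that $t^3-3t\in Y$. Let $\delta$ minimise $\mathbb E|t-\delta(t^3-3t)|^p$. This number does not depend on $w$, and it is nonzero because
\[
\mathbb E\big[\phi(t)(t^3-3t)\big]=(p-2)\,\mathbb E|t|^p\neq0 .
\]
The conditional expectation of an element of $Y$ given $t$ is a polynomial in $t$ of degree at most three which is orthogonal to $1,t,t^2$. It is therefore a multiple of $t^3-3t$. Hence $J(t-\delta(t^3-3t))$ vanishes on $Y$, that is, $P_Yt=\delta(t^3-3t)$. Reading off the cubic coefficients and using homogeneity, we see that all maps $w\mapsto w_iw_jw_k/|w|^2$ on $\R^{d+1}$ are admissible. Now take $w=(1,y)$.
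\end{proof}

We store a real number $x$ on the circle by means of the Cayley transform
\[
c(x)=\frac{1+\ii x}{1-\ii x}=\frac{1-x^2}{1+x^2}+\ii\,\sigma(x),\qquad\text{where}\quad\sigma(x)=\frac{2x}{1+x^2}.
\]
If $f\in\cF(\nu)$, then the real and imaginary parts of $c(f)$ belong to $\cF(\nu)$ by Lemma~\ref{lem:algebra}. We call $F\colon\T^m\to\T^m$ \emph{elementary} if the real and imaginary parts of its coordinates belong to $\cF_m$.

The next proposition converts a qualitative property of an orbit into the exact vanishing of a series. The series telescopes to a limit of the type which defines the Koenigs function of an attracting fixed point.

\begin{proposition}\label{prop:orbits}
Let $F\colon\T^m\to\T^m$ be elementary and let $K_0,K_1\subset\T^m$ be disjoint closed sets. Let $E\colon\R^k\to\R^{(2D+1)^m}$ and $Z\colon\R^k\to\R^l$ be admissible. There are a space $X$, subspaces $M,N\subset X$ and an injective linear map $\iota\colon\R^k\to X$ with the following properties.
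\begin{enumerate}[(i)]
\item If $Zw\neq0$, then $\iota w\notin A$.
\item If $Zw=0$, $Ew=\mu(\xi)$ and $F^j\xi\in K_1$ for all $j\geq0$, then $\iota w\in A$.
\item If $Ew=\mu(\xi)$ and $F^j\xi\in K_0$ for some $j\geq0$, then $\iota w\notin A$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the Stone--Weierstrass theorem there is a real trigonometric polynomial $v$ on $\T^m$ with rational coefficients such that $|v|\leq3/2$ everywhere, $v\geq7/5$ on $K_1$ and $|v|\leq1/10$ on $K_0$. We consider the following functions of $(\xi,\eta,\zeta)\in\T^m\times\T\times\T$:
\begin{gather*}
v=v(\xi),\qquad\varepsilon=\im\eta,\qquad r=\im\zeta,\qquad x=\tfrac12r(\varepsilon^2+v^2r^2),\\
f=\varepsilon^{2D+1}\Big(\frac{\varepsilon^2x}2+1-\varepsilon^2\Big)-v\,\frac{\varepsilon^{2D+1}\,vr}{\varepsilon^2+(vr)^2}.
\end{gather*}
They belong to $\cF_{m+2}$ by Lemma~\ref{lem:algebra}. If $\varepsilon,r>0$, then
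\[
\frac{\varepsilon^2}{\sigma(x)}=\frac{\varepsilon^2x}{2}+\frac{\varepsilon^2}{r(\varepsilon^2+v^2r^2)}=\frac{\varepsilon^2x}2+\frac1r-\frac{v^2r}{\varepsilon^2+v^2r^2},
\]
and therefore
\begin{equation}\label{eq:telescope}
f=\varepsilon^{2D+1}\left[\varepsilon^2\Big(\frac1{\sigma(x)}-1\Big)-\Big(\frac1r-1\Big)\right].
\end{equation}
There are admissible maps $F_1$ and $g_1$ with
\[
F_1\mu(\xi,\eta,\zeta)=(1+\re\eta)^2\mu(F\xi,\eta,c(x)),\qquad g_1\mu(\xi,\eta,\zeta)=f(\xi,\eta,\zeta).
\]
Let $\widehat E,\widehat Z$ be as in~\eqref{eq:tensor} with $q=(2D+1)^2$. We apply Theorem~\ref{thm:simulation} to the admissible maps
\[
(u,u')\mapsto(0,\widehat Eu+F_1u')\qquad\text{and}\qquad(u,u')\mapsto(\widehat Zu,g_1u'),
\]
and obtain $X,M,N$, a linear map $\iota_1$ and a number $\theta$. Only now do we fix the parameter $\eta=c(\theta)$, which is a rational point of $\T$. Then $\varepsilon=\theta(1+\re\eta)\in(0,1/10]$. Put $\iota w=\iota_1(w\otimes\mu(\eta,\ii),0)$. By~\eqref{eq:tensor}, we have $\iota w\in A$ if and only if $Zw=0$ and
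\[
S:=\sum_{j=0}^\infty\theta^{2j}g_1F_1^j\big(Ew\otimes\mu(\eta,\ii)\big)=0 .
\]
This proves (i).

Now let $Ew=\mu(\xi)$. Define $r_0=1$, $x_j=\frac12r_j(\varepsilon^2+v(F^j\xi)^2r_j^2)$ and $r_{j+1}=\sigma(x_j)\in(0,1]$. With $\zeta_0=\ii$ and $\zeta_{j+1}=c(x_j)$, homogeneity and~\eqref{eq:telescope} give
\[
S=\sum_{j=0}^\infty\varepsilon^{2j}f(F^j\xi,\eta,\zeta_j)=\varepsilon^{2D+1}\lim_{j\to\infty}\frac{\varepsilon^{2j}}{r_j}.
\]
Suppose that the orbit of $\xi$ stays in $K_1$. If $r_j\geq9/10$, then $x_j\in[2/3,3/2]$ and hence $r_{j+1}\geq12/13$. So $r_j\geq9/10$ for all $j$, and $S=0$. This proves (ii).

If $F^{j_0}\xi\in K_0$, then $r_{j_0+1}\leq2x_{j_0}\leq1/50$. For every $j$ we have
\[
r_{j+1}\leq r_j(\varepsilon^2+3r_j^2)=\varepsilon^2r_j\big(1+3r_j^2/\varepsilon^2\big).
\]
Thus $r_{j+1}\leq r_j/2$ for $j>j_0$, and the product $\Pi=\prod_j(1+3r_j^2/\varepsilon^2)$ is finite. It follows that $r_j\leq\Pi\varepsilon^{2j}$ for all $j$, so $S>0$. This proves (iii).
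\end{proof}

\section{Closed sets as sections of $A$}

\begin{theorem}\label{thm:sections}
Let $1<p<\infty$, $p\neq2$, and $d\geq1$.
\begin{enumerate}[(i)]
\item There are a finite dimensional subspace $X$ of $L_p[0,1]$ and subspaces $M,N\subset X$ such that for every closed set $C\subset\R^d$ there is an injective affine map $\Psi\colon\R^d\to X$ with $\Psi^{-1}(A)=C$. If $p$ is an even integer, one can take $X=\ell_p^n$ for some $n$.
\item If $p$ is rational, there are $n$ and subspaces $M,N\subset\ell_p^n$, spanned by integer vectors, such that every compact subset of $\R^d$ is homeomorphic to the intersection of $A$ with an affine subspace.
\end{enumerate}
\end{theorem}

We need two more lemmas. The first provides a single mapping which tests membership in any closed set, given a description of the set in binary digits.

\begin{lemma}\label{lem:closed}
There are an elementary mapping $F$ of $\T^d\times\T^{d+2}$ and disjoint closed sets $K_0,K_1$ with the following property. For every closed $C\subset\T^d$ there is $s\in\T^{d+2}$ such that the orbit of $(y,s)$ stays in $K_1$ if $y\in C$, and meets $K_0$ if $y\notin C$.
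\end{lemma}

\begin{proof}
On $\T^d\subset\mathbb C^d$ we use the metric $\varrho(y,u)=|y-u|/(2\sqrt d)\leq1$. For $y,u\in\T^d$ and $z,\zeta\in\T$ let
\[
F(y,u,z,\zeta)=\Big(y,\,u^2,\,z^2,\,c\big((1-\omega)\im\zeta+\omega\varrho(y,u)^2\big)\Big),\qquad\omega=\frac{1-\re z}2,
\]
where $u$ is squared coordinatewise. This mapping is elementary. Writing $z=e^{2\pi\ii t}$ with $t\in[0,1)$, we put
\[
K_0=\big\{t\in[\tfrac1{64},\tfrac1{63}]\text{ and }\zeta\in c([0,\tfrac14])\big\},\qquad K_1=\big\{t\notin(\tfrac1{100},\tfrac1{32})\text{ or }\zeta\in c([\tfrac12,1])\big\}.
\]
We take $s=(u_0,z_0,1)$ and use the index $j$ for the values at time $j$. Then $\zeta_j=c(x_j)$, where $x_0=0$ and
\begin{equation}\label{eq:amplifier}
x_{j+1}=(1-\omega_j)\sigma(x_j)+\omega_j\varrho(y,u_j)^2\in[0,1],\qquad\omega_j=\sin^2(\pi t_j).
\end{equation}
For $C=\T^d$ the choice $z_0=1$ works. Otherwise, by the Lindel\"of property, there are points $y^{(k)}\notin C$ and integers $l_k\geq7$, $k=1,2,\dots$, with repetitions allowed, such that
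\[
\varrho(y^{(k)},y)\geq2(2/3)^{(l_k-6)/2}\qquad\text{for all }y\in C,
\]
and such that the open balls of radius $2^{-l_k/2}$ around the $y^{(k)}$ cover $\T^d\setminus C$. Let $n_1=0$ and $n_{k+1}=n_k+l_k$.

We identify $\T$ with $\R/\mathbb Z$ and define each coordinate of $u_0$ by its binary expansion. The digits in places $n_k+1,\dots,n_{k+1}$ are the first $l_k$ digits of the corresponding coordinate of $y^{(k)}$. Then
\[
\varrho(u_{n_k},y^{(k)})\leq\pi2^{-l_k}\leq2^{-l_k/2}.
\]
We further put $t_0=\sum_k2^{-n_k-1}$. If $k$ is the least index with $n_k\geq j$, then $2^{n_k+1-j}t_j\in[1,65/64]$. Hence $t_j\in[\frac1{64},\frac1{63}]$ at the times $j=n_{k+1}-5$, and $t_j\notin(\frac1{100},\frac1{32})$ at all other times. So only the former times have to be examined.

Fix $k$ and write $n=n_k$, $l=l_k$, $\Delta=\varrho(y,u_n)^2$ and $\tau=t_n-1/2\leq2^{-7}$. Then $t_{n+i}=2^i\tau$ for $1\leq i\leq l$. Since $1-\omega_n\leq10\tau^2$, we get $\Delta/2\leq x_{n+1}\leq\Delta+10\tau^2$. For $n<j\leq n+l-5$ we have $\omega_j\leq10t_j^2<1/100$, and~\eqref{eq:amplifier} yields
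\[
\min\{\tfrac32x_j,\tfrac12\}\leq x_{j+1}\leq2x_j+10t_j^2 .
\]
By induction,
\[
\tfrac12\min\big\{(\tfrac32)^{i-1}\Delta,1\big\}\leq x_{n+i}\leq2^{i-1}\Delta+5t_{n+i}^2\qquad(1\leq i\leq l-5).
\]
If $y\in C$, then $\Delta\geq(2/3)^{l-6}$ by the triangle inequality, and so $x_{n+l-5}\geq1/2$. As $k$ was arbitrary, the orbit stays in $K_1$. If $y\notin C$, choose $k$ such that $y$ lies in the $k$-th ball. Then $\Delta\leq2^{2-l}$ and $x_{n+l-5}\leq1/16+5/63^2<1/4$, so the orbit meets $K_0$.
\end{proof}

The second lemma allows us to discard the initial points which do not represent a point of the torus.

\begin{lemma}\label{lem:test}
In case (Q) there is an admissible map $Z$ on $\R^{(2D+1)^d}$ such that a vector $w$ with first coordinate $1$ satisfies $Zw=0$ if and only if $w\in\mu(\T^d)$.
\end{lemma}

\begin{proof}
Write $\cT_k=\cT_k(\T^d)$. We regard $w$ as a linear functional on $\cT_D$, in such a way that $\mu(\xi)$ is the evaluation at $\xi$. Choose strictly positive $h_1,\dots,h_n\in\cT_a$ with rational coefficients such that no nonzero polynomial function of degree at most $2ab$ on the vector space $\cT_a$ vanishes at all of them. A sufficiently large finite grid near the constant $1$ will do. Put
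\[
Y=\Big\{y\in\ell_p^n\colon\sum_iy_ih_i^a=0\Big\},\qquad Zw=P_Y\big(w(h_1^b),\dots,w(h_n^b)\big).
\]
As $\phi(h_i(\xi)^b)=h_i(\xi)^a$, we have $Z\mu(\xi)=0$.

Conversely, let $Zw=0$ and $w(1)=1$. The vector $(\phi(w(h_i^b)))_i$ annihilates $Y$, so it equals $(w'(h_i^a))_i$ for a linear functional $w'$ on $\cT_{a^2}$. By the choice of the $h_i$,
\[
w(h^b)^{2a}=w'(h^a)^{2b}\qquad\text{for all }h\in\cT_a .
\]
Since $a$ and $b$ are coprime, the multiplicity of every irreducible factor of the form $h\mapsto w(h^b)$ is divisible by its degree $b$. Hence there is a real linear form $\chi$ on $\cT_a$ with $\chi(1)=1$ and $w(h^b)=\chi(h)^b$. After a change of sign of $w'$ if necessary, also $w'(h^a)=\chi(h)^a$.

One of $a,b$ is at least two. Polarising the corresponding identity shows that $\chi(hh')=\chi(h)\chi(h')$ whenever $h,h',hh'\in\cT_a$, and the same holds for complex coefficients. Thus the numbers $\xi_j=\chi(z_j)$ satisfy $|\xi_j|^2=\chi(z_j\bar z_j)=1$, and $\chi$ is the evaluation at $\xi\in\T^d$. The $b$-th powers of elements of $\cT_a$ span $\cT_D$, so $w=\mu(\xi)$.
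\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
For (i) we work in case (L). The mapping
\[
\kappa(y)=\Big(c\big(\tfrac1{1+|y|^2}\big),c\big(\tfrac{y_1}{1+|y|^2}\big),\dots,c\big(\tfrac{y_d}{1+|y|^2}\big)\Big)
\]
is a homeomorphism of $\R^d$ onto a subset of $\T^{d+1}$. By Lemma~\ref{lem:algebra} there is an admissible $E$ with $E(1,y)=\mu(\kappa(y))$. By~\eqref{eq:tensor},
\[
\widehat E\big((1,y)\otimes\mu(s)\big)=\mu(\kappa(y),s)\qquad\text{for all }s\in\T^{d+3}.
\]
Take $F,K_0,K_1$ from Lemma~\ref{lem:closed} for the dimension $d+1$, and apply Proposition~\ref{prop:orbits} with $\widehat E$ and $Z=0$. This fixes $X,M,N$ and $\iota$. Given a closed $C\subset\R^d$, let $s$ be the parameter which Lemma~\ref{lem:closed} assigns to $\overline{\kappa(C)}$. Then $\Psi y=\iota((1,y)\otimes\mu(s))$ is affine and injective, and
\[
\Psi^{-1}(A)=\kappa^{-1}\big(\overline{\kappa(C)}\big)=C .
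\]

If $p$ is an even integer, then $X$ embeds isometrically into some $\ell_p^n$. This is well known, see~\cite{Reznick}: the form $\|x\|^p$ is an integral of $p$-th powers of linear forms on $X$, and the cone of finite sums of such powers is closed. Enlarging the ambient space does not change the metric projections of points of $X$ onto subspaces of $X$. This completes the proof of (i).

For (ii) we work in case (Q). We apply Proposition~\ref{prop:orbits} to the data of Lemma~\ref{lem:closed}, with $E=\Id$ and with the map $\widehat Z$ obtained from Lemma~\ref{lem:test} and~\eqref{eq:tensor}. Every compact subset of $\R^d$ is homeomorphic to a closed set $C\subset\T^d$. Let $s$ be the parameter for $C$. The intersection of $A$ with the affine subspace $\{\iota(w\otimes\mu(s))\colon w(1)=1\}$ is
\[
\{\iota(\mu(y)\otimes\mu(s))\colon y\in C\},
\]
which is homeomorphic to $C$.
\end{proof}

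In particular $A$ may have a Cantor set as a section, so it need not be semialgebraic even if the norm is.

\begin{remark}\label{rem:criterion}
Proposition~2.4 in~\cite{BL} would describe $A$ by the equations $P_{M\cap N}(P_MP_N)^kx=P_{M\cap N}(P_NP_M)^kx=P_{M\cap N}x$, $k\in\mathbb N$. They are sufficient for $x\in A$, but not necessary. In $\ell_p^3$ let $M=\{x_1=x_2\}$ and $N=\{x_2=x_3\}$. Both projections average two coordinates, and $x=(1,-1,0)$ satisfies $R_{M,N}x=R_{N,M}x=P_{M\cap N}x=0$. However, $P_MP_Nx=(\frac14,\frac14,-\frac12)$ is not in $\ker P_{M\cap N}$, since $2\phi(\frac14)\neq\phi(\frac12)$.

The global criterion in Theorem~2.9 of~\cite{BL}, namely
\begin{equation}\label{eq:global}
A=X\quad\Longleftrightarrow\quad P_{M\cap N}P_M=P_{M\cap N}P_N=P_{M\cap N},
\end{equation}
is not affected. One direction follows from $R_{M,N}P_N=R_{M,N}$ and $R_{N,M}P_M=R_{N,M}$, and the other from the continuity of $P_{M\cap N}$.
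\end{remark}

\section{Undecidability for subspaces of $\ell_p^n$}

For rational $p$ and subspaces of $\ell_p^n$ spanned by integer vectors, the right-hand side of~\eqref{eq:global} is a first-order sentence about the ordered field of real numbers. By A.~Tarski's theorem~\cite{Tarski} one can therefore decide whether \emph{all} initial points belong to $A$. For a single initial point the situation is different.

\begin{theorem}\label{thm:undecidable}
For every rational $p>1$, $p\neq2$, there are $n$ and subspaces $M,N\subset\ell_p^n$, spanned by integer vectors, such that no algorithm decides whether a given $x\in\mathbb Z^n$ belongs to $A$.
\end{theorem}

We use the following consequence of J.~H.~Conway's simulation of register machines by lists of fractions.

\begin{lemma}[Conway~\cite{Conway}]\label{lem:Conway}
There are positive fractions $u_1/v_1,\dots,u_k/v_k$ in lowest terms such that no algorithm decides, for a given positive integer $m$, whether the following procedure stops. As long as some $v_l$ divides $m$, replace $m$ by $mu_l/v_l$ for the least such $l$.
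\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
We first run the procedure of Lemma~\ref{lem:Conway} on a machine with two counters $m_1,m_2$. Let $B=v_1\cdots v_k$. The states are a halting state and the triples
\[
q=(i,l,r)\in\{1,2\}\times\{1,\dots,k\}\times\mathbb Z/B\mathbb Z .
\]
In the state $(i,l,r)$, if $m_i>0$, the machine subtracts $v_l$ from $m_i$ and adds $u_l$ to both $m_{3-i}$ and $r$. If $m_i=0$, it keeps the counters and passes to $(3-i,l',0)$, where $l'$ is the least index for which $v_{l'}$ divides $r$. If there is no such index, it passes to the halting state, in which nothing changes. For the input $m$ we start with $q=(2,1,m\bmod B)$, $m_1=m$ and $m_2=0$.

Until the machine halts, $r\equiv m_{3-i}\pmod B$ and $v_l$ divides $m_i$. Call a maximal run of configurations with the same $i$ a \emph{round}. The first round has length one, and each later round carries out one replacement. So the machine halts if and only if the procedure stops. Within a round each counter takes each value at most once, and in every round but the first each counter takes the value $0$. The next state $q'$ and the increments $\Delta_1,\Delta_2$ of the counters depend only on the \emph{type} of the configuration, that is, on $q$ and on which counters vanish.

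Next we encode configurations in $\R^3$. Choose rationals $w_q$ and $\delta\in(0,1/10)$ such that the intervals $I_q=[w_q-\delta,w_q+\delta]$ are disjoint subsets of $(0,1/2)$. We say that $x=(x_0,x_1,x_2)$ \emph{represents} $(q,m_1,m_2)$ if
\[
x_0\in I_q,\qquad x_i=2^{-m_i-2}\exp(\eta_i)\quad\text{with}\quad|\eta_i|\leq1/10\quad(i=1,2).
\]
Then $x_i\in[1/5,3/10]$ if $m_i=0$, and $x_i\in[0,3/20]$ if $m_i>0$. Together with $I_q$ these intervals define one box for each type, and the boxes are disjoint. On each box put
\[
\gamma_0=w_{q'},\qquad\gamma_i=\begin{cases}2^{-\Delta_i}&\text{if }m_i>0,\\2^{-\Delta_i-2}/x_i&\text{if }m_i=0,\end{cases}\qquad e(x)=|x_0-w_q|+x_1+x_2\leq1 .
\]
The mapping $x\mapsto(\gamma_0,x_1\gamma_1,x_2\gamma_2)$ performs one step of the machine. It preserves the error $\eta_i$ if $m_i>0$ and resets it to zero if $m_i=0$.

We now approximate this mapping. The functions $\gamma_0$ and $\frac12(1+x_i^2)\gamma_i$, $i=1,2$, extend smoothly to $[0,1/2]^3$ and take rational values at the points $(w_q,0,0)$. Since $\sigma$ is a diffeomorphism of $(-1,1)$, they can be approximated in the $C^1$-norm by polynomials $p_0,p_1,p_2$ in $\sigma(x_0),\sigma(x_1),\sigma(x_2)$ with rational coefficients. By adding small rational multiples of fixed Lagrange polynomials, we may assume that the values at the points $(w_q,0,0)$ are exact. Put $f_0=p_0$ and $f_i=\sigma(x_i)p_i$ for $i=1,2$, and let $\varepsilon=\min\{\delta,1/80\}$. The functions $\gamma_1,\gamma_2$ are bounded away from zero on the boxes. So for sufficiently good approximations the mean value inequality gives, on every box,
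\begin{equation}\label{eq:approximation}
|f_0-\gamma_0|\leq\varepsilon e(x),\qquad f_i=x_i\gamma_i\exp(\beta_i(x))\quad\text{with}\quad|\beta_i(x)|\leq\varepsilon e(x)\quad(i=1,2).
\end{equation}

Let $x^{(0)}=(w_q,2^{-m-2},1/4)$, where $q$ is the initial state, and let $x^{(j+1)}=f(x^{(j)})$. We claim that $x^{(j)}$ represents the $j$-th configuration, up to and including the halting time. Assume this for all $j\leq t$, where the machine has not halted at time $t$, and write $e_j=e(x^{(j)})$. By~\eqref{eq:approximation}, the coordinate $x_0^{(t+1)}$ lies in the correct interval.

Fix $i\in\{1,2\}$. Let $t_0\leq t$ be the last time at which the $i$-th counter vanishes, or $t_0=0$ if there is none. The times $t_0,\dots,t$ belong to at most two rounds, so
\[
\sum_{j=t_0}^t\big(x_1^{(j)}+x_2^{(j)}\big)\leq4\exp(1/10)\sum_{h=0}^\infty2^{-h-2}\leq3 .
\]
For $j<t$ we have $e_{j+1}\leq\varepsilon e_j+x_1^{(j+1)}+x_2^{(j+1)}$ by~\eqref{eq:approximation}. Hence $S=\sum_{j=t_0}^te_j$ satisfies $S\leq1+\varepsilon S+3$, which gives $S\leq8$. The error $\eta_i$ at time $t+1$ equals $\sum_{j=t_0}^t\beta_i(x^{(j)})$, and its modulus is at most $8\varepsilon\leq1/10$. This proves the claim.

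Replacing $\sigma(x_i)$ by $\im\xi_i$, we may regard $f_0,f_1,f_2$ as trigonometric polynomials on $\T^3$ with rational coefficients. Then $F=(c(f_0),c(f_1),c(f_2))$ is elementary in case (Q), and $F^jc(x^{(0)})=c(x^{(j)})$, where $c$ acts coordinatewise. Let $K_0=c(I_q)\times\T^2$ for the halting state $q$, and let $K_1$ be the union of the corresponding sets for all other states. Proposition~\ref{prop:orbits}, with $E=\Id$ and $Z=0$, provides rational subspaces $M,N\subset\ell_p^n$ and a rational linear map $\iota$, none of which depends on $m$. The rational vector $\iota\mu(c(x^{(0)}))$ is computable from $m$, and it belongs to $A$ if and only if the procedure does not stop. Since $A$ is invariant under scalar multiplication, we may clear denominators. The theorem now follows from Lemma~\ref{lem:Conway}.
\end{proof}

\begin{remark}
We have not tried to keep the dimensions small. We do not know whether Theorem~\ref{thm:sections}\,(i) holds with $X=\ell_p^n$ when $p$ is not an even integer. Nor do we know whether part~(ii) holds for irrational $p$ if arbitrary real subspaces are allowed.
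\end{remark}

\end{document}
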